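\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Adv}{\mathrm{Adv}^{\pm}}

\begin{document}

\title{When Multiplayer Game Trees Admit a Polynomial Quantum Query Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We study the quantum query complexity of backward induction in a known game tree with $N$ leaves and unknown terminal outcomes.
For two-player zero-sum games about $\sqrt N$ queries suffice.
We allow any number of players with arbitrary strict preferences. The classical worst case is $\Theta(N)$.

Our main result is that every such game of depth $O(\log N)$ can be solved with $O(N^{1-\varepsilon})$ quantum queries.
The constant $\varepsilon>0$ is extremely small, but it does not depend on the players or on the number of outcomes.
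For no larger order of depth does such a bound hold for all games.

For unrestricted depth we prove a dichotomy: each fixed preference profile has worst-case complexity either $O(N^{1-\varepsilon})$ for some $\varepsilon>0$, or $\Theta(N)$, and a polynomial-time test tells which.
Finally, for the cyclic payoff rule of multiplayer Nim with $k\ge3$ players, the exponent on complete binary trees is $\frac12+\tilde\Theta(1/k)$.
Thus the square-root bound fails already for three players.
\end{abstract}

\section{Introduction}

\emph{Backward induction} is the standard way to solve a finite game with perfect information, and its quantum complexity is well understood for two players with opposite interests.
A win-or-lose game tree with $N$ leaves can be solved with $O(\sqrt N)$ queries \cite{fgg,acrsz,rei}, and a MIN-MAX tree with $\tilde O(\sqrt N)$ queries \cite{cgy}.
The extensions to game trees of unknown shape \cite{ak} and to chance moves \cite{raat} also concern two opposed players.

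Kravchenko, Khadiev, Serov and Kapralov \cite{kksk} showed a quantum advantage for $k$ players.
They rank the players by a cyclic rule, which goes back to Li \cite{li}, and solve a Subtraction game with $n$ stones in $\tilde O(n^{1.5})$ queries instead of the classical $\Theta(n^2)$.
(For two players, the tight bound $\Theta(n^{1.5})$ has since been reported in \cite{senge}.)
This advantage comes from maximum finding \cite{dh} among the many moves of one position.
On a complete $b$-ary tree of depth $d$ the same idea gives $O(\sqrt b)^d$ queries, which is no gain at all for $b=2$.

The two-player algorithms do not need many moves per position.
They rely instead on the fact that comparing the value of the game with a threshold is an AND-OR formula on the same tree.
This fails for general preferences, and the same difficulty limits classical pruning \cite{korf}.
We know of no earlier sublinear bound for general games even on complete binary trees.

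We determine when a polynomial advantage over the classical worst case $\Theta(N)$ exists, first in terms of the depth and then in terms of the preferences.
Throughout, the tree and the strict preferences are known, there are no chance moves, and a query returns the outcome at one leaf.
\begin{enumerate}
\item Every game with at most $N$ leaves and depth at most $\lambda\log N$, where $\lambda\ge2$, can be solved with $O(N^{1-\delta/\log^2\lambda})$ queries, for an absolute constant $\delta>0$ (Theorem~\ref{th:main}).
For $100\le\lambda\le N$, some three-player games within these limits need $\Omega(N^{1-9/\log\lambda})$ queries (Theorem~\ref{th:depth}).
So all games of a given depth admit a common exponent below $1$ if and only if that depth is $O(\log N)$.
\item Fix the preferences and leave the depth unrestricted.
If some sequence of choices can exchange two outcomes, the worst-case complexity is $\Theta(N)$.
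Otherwise it is $O(N^{1-\varepsilon})$, with $\varepsilon>0$ depending on the preferences (Theorems~\ref{th:swap} and~\ref{th:noswap}).
The first case includes the rule of \cite{kksk} for all $k\ge3$, and some two-player games.
\item For the rule of \cite{kksk} with fixed $k\ge3$, the complexity on complete binary trees lies between $\Omega(N^{1/2+1/(1100k)})$ and $O(N^{1/2+(\log k)/k})$ (Theorems~\ref{th:cyc-upper} and~\ref{th:cyc-lower}).
\end{enumerate}
All bounds count queries only.
Our $\delta$ is astronomically small, so the first result establishes that an advantage exists and does not give a practical algorithm.

The main new ingredient is a combinatorial property of transitive preferences.
If one randomly chosen leaf of a long centipede game is hidden, then the outcome can be guessed from the other leaves with high probability, on every input (Lemma~\ref{lem:guess}).
A quantum algorithm can confirm a likely guess more cheaply than it can solve the hidden subgame, and we accumulate this saving over all scales.

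Several ideas around this lemma are borrowed.
Leave-one-out guessing follows the one-inclusion method of Haussler, Littlestone and Warmuth \cite{hlw}.
Quantum speedups from good guesses are due to Lin and Lin \cite{ll}.
We add up costs without loss by using the query distance of Lee et al.\ \cite{lmrss} in the manner of the quantum Las Vegas complexity of Belovs and Yolcu \cite{by}.
The second result builds on the classification of regular languages by Aaronson, Grier and Schaeffer \cite{ags} (see also \cite{ls}), and carries its dividing line from words to game trees.

Section~\ref{sec:defs} sets up the model.
Sections~\ref{sec:small}, \ref{sec:deep} and~\ref{sec:cyclic} prove the three results in the order above.

\section{Definitions}\label{sec:defs}

\subsection{Game Trees}

A \emph{profile} consists of a finite set $O$ of at least two outcomes and a linear order $<_l$ on $O$ for each of finitely many players $l$.
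Greater outcomes are better.
A \emph{game tree} $T$ is a rooted tree in which each internal node belongs to a player.
A node may have any number of children.
The tree is \emph{binary} if every internal node has two.
A \emph{subtree} consists of a node and all its descendants.
Logarithms are binary.

\subsection{Winning Function}

An input $x\in O^N$ assigns an outcome to each of the $N$ leaves. The \emph{value} of a node $v$ is
$$
\Win(v,x)=\begin{cases}
x_v & \text{if $v$ is a leaf,}\\
\max\nolimits_l\{\Win(u,x): u \text{ is a child of } v\} & \text{if $v$ belongs to player $l$,}
\end{cases}
$$
where $\max_l$ refers to $<_l$.
To \emph{solve} $T$ is to compute the value $\Win(T,x)$ of its root.
This is the outcome of the subgame perfect equilibrium.

The definition covers games with payoff vectors from any finite set, with ties broken in favour of the leftmost move.
Take pairs (payoff vector, leaf) as outcomes, and let each player order them by payoff and then by leaf.
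In this case $\Win(T,x)$ also identifies the equilibrium play.

A tree with $N$ leaves and depth $d$ is equivalent to a binary tree with the same leaves and depth at most $d+\log N$.
Indeed, let $N_v$ be the number of leaves below $v$.
By Kraft's inequality, we can replace $v$ by a binary tree of nodes of the same player in which each child $u$ has depth at most $\lceil\log(N_v/N_u)\rceil$.
The logarithms telescope along every path.

\subsection{Properties of Profiles}\label{sec:profiles}

Offering player $l$ the alternative $o$ acts on outcomes by the map
$t_{l,o}(z)=\max_l\{z,o\}$.
Let $M$ be the monoid of all compositions of these maps.
A \emph{swap} is a map $t\in M$ with $t(a)=b$ and $t(b)=a$ for some $a\ne b$.
Whether a swap exists is a reachability question in a graph on the $|O|^2$ pairs of outcomes, so it is decidable in polynomial time.

In a two-player zero-sum game the two orders are opposite. All maps $t_{l,o}$ are then monotone, so there is no swap.
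The same holds for any number of players if all sets $\{z:z\le_l o\}$ are intervals of one common ordering of $O$.
On the other hand, the two orders $1<2<3<4<5<6$ and $3<5<1<6<4<2$ have a swap.
The maps $t_{1,3},t_{2,6},t_{1,5},t_{2,1},t_{1,2},t_{2,4}$, applied in this order, give
$$(2,4)\to(3,4)\to(6,4)\to(6,5)\to(6,1)\to(6,2)\to(4,2).$$

A \emph{Condorcet cycle} consists of outcomes $a,b,c$ and players $A,B,C$ with
$$a>_Ab>_Ac,\qquad b>_Bc>_Ba,\qquad c>_Ca>_Cb.$$
It also yields a swap:
\begin{equation}\label{eq:condorcet}
(a,c)\xrightarrow{t_{A,b}}(a,b)\xrightarrow{t_{B,c}}(c,b)\xrightarrow{t_{C,a}}(c,a).
\end{equation}

A \emph{cyclic game} follows the rules of \cite{kksk}.
Players and outcomes are residues modulo $k$, and player $l+1$ moves after player $l$.
Outcome $o$ means that player $o$ cannot move, and it pays $(l-o)\bmod k$ to player $l$.
For $k\ge3$ there is a Condorcet cycle
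\begin{equation}\label{eq:abc}
(a,b,c)=(-2,-1,0),\qquad (A,B,C)=(0,-2,-1),
\end{equation}
and all remaining players order $a,b,c$ as $A$ does.

\subsection{Computational Model}

We use the standard quantum query model, with the oracle $\ket i\ket z\mapsto\ket i\ket{z+x_i}$ and $O$ identified with a cyclic group.
Let $Q(f)$ be the number of queries needed to compute $f$ with error at most $1/3$. We write $Q(T)$ for $Q(\Win(T,\cdot))$.

Let $f$ be defined on $X\subseteq O^N$. For families of vectors $u_{x,i},v_{x,i}$ put
$$S(x,y)=\sum_{i:\,x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle .$$
The adversary bound $\Adv(f)$ is the minimum of $\max_x\max\{\sum_i\|u_{x,i}\|^2,\sum_i\|v_{x,i}\|^2\}$ subject to $S(x,y)=1$ whenever $f(x)\ne f(y)$.
We use two facts from \cite[Theorems 1.1 and 3.4]{lmrss}.
First, $Q(f)=\Theta(\Adv(f))$, with constants independent of the alphabets.
Second, requiring also $S(x,y)=0$ whenever $f(x)=f(y)$ at most doubles the minimum.

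Our recursions cannot afford to lose constant factors, so we work with the vectors directly.
A \emph{scheme} on $X$ consists of vectors $u_{x,i},v_{x,i}$ and unit vectors $\psi_x$ such that
$$S(x,y)=1-\langle\psi_x,\psi_y\rangle\qquad\text{for all }x,y\in X.$$
It \emph{finds} $f$ if $\psi_x\perp\psi_y$ whenever $f(x)\ne f(y)$. It then also finds every function of $f$.
Its \emph{cost} on $x$ is $\frac12\sum_i(\|u_{x,i}\|^2+\|v_{x,i}\|^2)$.
Let $\Cost(f)$ be the least worst-case cost of a scheme that finds $f$, and let $\Cost(T)=\Cost(\Win(T,\cdot))$.
A scheme remains a scheme when we restrict its domain, or add variables with zero vectors.

The following lemma lets us combine schemes like randomized algorithms that never err.
Rules of this kind are known \cite{lmrss,by}, and we include the short proof.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] $Q(f)=\Theta(\Cost(f))$, with absolute constants.
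\item[(b)] A symbol $x_i$ can be found at cost $1$.
\item[(c)] Suppose that $g$ can be found at cost $c(x)$ and that, on each set $g^{-1}(z)$, $f$ can be found at cost $c_z(x)$.
Then the pair $(g,f)$ can be found at cost $c(x)+c_{g(x)}(x)$.
\item[(d)] If several schemes find $f$ at costs $c_j(x)$, and $(p_j)$ is a probability distribution, then $f$ can be found at cost $\sum_jp_jc_j(x)$.
\item[(e)] If $g$ is Boolean and $\Cost(g)\le w$, then $g$ can be found at cost at most $w/2$ when $g(x)=0$ and at most $2w$ when $g(x)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A scheme that finds $f$ is feasible for the adversary bound, so $\Adv(f)\le2\,\Cost(f)$.
The second fact above gives a scheme with $\psi_x=\ket{f(x)}$, so $\Cost(f)\le2\,\Adv(f)$.

(b) Take $u_{x,i}=v_{x,i}=1$, zero vectors for the other variables, and $\psi_x=\ket{x_i}$.

(c) Mark with a prime the vectors of $x$ in the scheme on $g^{-1}(g(x))$, placing all these schemes in common spaces.
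Use the vectors $u_{x,i}\oplus(\psi_x\otimes u'_{x,i})$, $v_{x,i}\oplus(\psi_x\otimes v'_{x,i})$ and $\psi_x\otimes\psi'_x$.
Put $\sigma=\langle\psi_x,\psi_y\rangle$ and $\sigma'=\langle\psi'_x,\psi'_y\rangle$.
If $g(x)=g(y)$, the new sum $S(x,y)$ is $1-\sigma+\sigma(1-\sigma')=1-\sigma\sigma'$.
Otherwise $\sigma=0$, and the new sum is $1=1-\sigma\sigma'$.

(d) Take direct sums, multiplying the vectors of scheme $j$ by $\sqrt{p_j}$.

(e) Use $2^{g(x)-1/2}u_{x,i}\otimes\ket{g(x)}$ and $2^{g(x)-1/2}v_{x,i}\otimes\ket{1-g(x)}$, with the unit vectors $\ket{g(x)}$.
The sum $S(x,y)$ becomes $0$ if $g(x)=g(y)$ and remains $1$ otherwise.
\qed
\end{proof}

\section{Games of Small Depth}\label{sec:small}

\subsection{Classical Query Complexity}

\begin{theorem}\label{th:classical}
For every profile and every tree with $N$ leaves, some assignment of the nodes to the players gives a game that needs $\Omega(N)$ randomized queries.
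If all players have the same best outcome, every assignment does.
\end{theorem}
\begin{proof}
Suppose that all players who move have the same best outcome, as happens when one player owns all nodes.
Restrict the leaves to this outcome and one other.
Then the game computes the OR of $N$ bits.
\qed
\end{proof}

\subsection{Guessing the Outcome}

A \emph{centipede} of length $h$ consists of disjoint finite sets $S_1,\dots,S_h$ and, for each $j$, a linear order $<_j$ on $S_1\cup\dots\cup S_j$.
For $s\in S_1\times\dots\times S_h$ put $z_1=s_1$ and $z_j=\max_j\{z_{j-1},s_j\}$.
The \emph{result} of $s$ is $z_h$.
For the rest of this section we fix
$$q=108,\qquad h=(4q)^{q^2},\qquad \eta=2^{-h-4}.$$

\begin{lemma}\label{lem:guess}
For every centipede of length $h$ there is a randomized rule that, given $j$ and all entries of $s$ except $s_j$, guesses the result.
For every $s$, the guess is wrong with probability at most $1/18$ when $j$ is uniformly random.
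\end{lemma}
\begin{proof}
Define a forest $F(s)$ on $\{1,\dots,h\}$: the parent of $i$ is the least $j>i$ with $s_i<_js_j$, if there is one.
The \emph{trunk} consists of vertex $1$ and its ancestors.
By induction, $z_j=s_i$ for the largest trunk vertex $i\le j$.
In particular, the result is the entry at the root of the trunk.
Paths are directed from children to parents, and the \emph{height} of a vertex is the largest number of vertices on a path that ends in it.

Choose $L$ uniformly from $\{(4q)^t:0\le t<q^2\}$ and put $D=qL$. Note that $D$ divides $h$.
Call $j$ \emph{exceptional} for $s$ if at least one of the following holds in $F(s)$.
\begin{enumerate}
\item[(i)] $j$ is on the trunk, and the interval $(j,j+D]$ contains fewer than $2L$ trunk vertices.
\item[(ii)] $j$ is on the trunk, and $j$ or one of the next $2L$ trunk vertices has an off-trunk child of height at least $D$.
\item[(iii)] The interval $(j,j+D]$ contains at least $L$ vertices with height in $(L,4D]$.
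\end{enumerate}

\paragraph{Few positions are exceptional.}
Each block of $D$ consecutive positions contains at most $2L$ positions of type (i), by the condition on the first of them.
This gives at most $2h/q$ in total.
The subtrees of off-trunk children of trunk vertices are disjoint, so at most $h/D$ of these children have height at least $D$.
Hence at most $(2L+1)h/D\le3h/q$ positions have type (ii).

Each vertex lies in at most $D$ intervals $(j,j+D]$.
So the number of positions of type (iii) is at most $D/L=q$ times the number of vertices with height in $(L,4qL]$.
These ranges of heights are disjoint for the $q^2$ values of $L$, so on average at most $h/q$ positions have type (iii).
Altogether, for every $s$, a random $j$ is exceptional with probability at most $6/q=1/18$.

\paragraph{Every change of the result is exceptional.}
Fix $L$, and let $s,s'$ differ only at $j$ and have different results.
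We claim that $j$ is exceptional for $s$ or for $s'$.
By symmetry assume $s'_j<_js_j$.
Then $j$ is on the trunk of $F(s)$, since otherwise $z_{j-1}>_js_j>_js'_j$ and the results coincide.

Suppose that $j$ is not exceptional for $s$.
Then its first $2L$ ancestors $a_1<\dots<a_{2L}$ exist and lie in $(j,j+D]$.
Vertices greater than $j$ have the same parents in both forests.
So $a_1,\dots,a_{2L}$ is a path in $F(s')$ too, and $a_t$ has height at least $t$ there.
We now bound these heights from above.

Only $j$ and its children in $F(s)$ can have different parents in the two forests.
Indeed, if $i<j$ has a parent smaller than $j$, nothing changes for $i$.
If it has a parent greater than $j$ or none, then $s_i>_js_j>_js'_j$, and again nothing changes.
Let $Z$ consist of $j$ and its descendants in $F(s)$.
It follows that no edge of $F(s')$ enters $Z$ from outside.
Thus any path of $F(s')$ ending in $a_{2L}$ consists of a possibly empty part $\Pi_1$ inside $Z$, followed by a part $\Pi_2$ outside $Z$.

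The part $\Pi_2$ is a path of $F(s)$, and its trunk vertices are among $a_1,\dots,a_{2L}$.
Its other vertices, if any, form a path ending in an off-trunk child of some $a_t$.
Since (ii) fails, $|\Pi_2|<D+2L$.

A child of $j$ in $F(s)$ cannot have a parent smaller than $j$ in $F(s')$.
So $\Pi_1\setminus\{j\}$, if nonempty, is a path of $F(s)$ ending in a child $i$ of $j$.
If $i$ were on the trunk of $F(s)$, it would be on the trunk of $F(s')$, because $i<j$.
Then $a_{2L}$ would be on both trunks, and the results would coincide.
Hence $i$ is off the trunk, and $|\Pi_1|\le D$ since (ii) fails.

So $a_{2L}$ has height less than $2D+2L\le4D$ in $F(s')$.
The vertices $a_{L+1},\dots,a_{2L}$ now show that $j$ has type (iii) for $s'$, which proves the claim.

\paragraph{The rule.}
Choose $L$ as above. Look for a value of the missing entry for which $j$ is not exceptional, and output the corresponding result.
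If there is no such value, output anything.
By the claim, the guess is right whenever $j$ is not exceptional for the true input.
\qed
\end{proof}

\subsection{Quantum Algorithm}

We first find a centipede inside an arbitrary binary tree.
A \emph{side subtree} of a path from the root is a subtree rooted at the sibling of a node of the path.
Distinct nodes $v_1,\dots,v_p$ are \emph{aligned} if each of $v_2,\dots,v_p$ lies on the path from the root to $v_1$ or in a side subtree of this path, and no two lie in the same side subtree.

\begin{lemma}\label{lem:align}
Among any $2^p$ marked nodes of a binary tree there are $p$ aligned ones.
\end{lemma}
\begin{proof}
Walk from the root, always entering a child whose subtree has the most marked nodes, until the current subtree has only one. Call that node $v_1$.
A step reduces the number $n$ of marked nodes to no less than $(n-1)/2$, so $n+1$ is at most halved.
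Hence at least $p-1$ steps reduce $n$.
Each of them leaves behind a marked node on the path or in a new side subtree.
\qed
\end{proof}

Suppose that the leaves of a binary game tree $T$ are partitioned among disjoint subtrees $T_1,\dots,T_n$, which we call \emph{pieces}, and that $\Cost(T_i)\le w_i$.
Solving all pieces costs at most $\sum_iw_i$.
Algorithm~\ref{alg:step} improves on this.
It describes a scheme assembled by Lemma~\ref{lem:rules}, and the comments bound the costs.

\begin{algorithm}
\caption{Solving $T$, given pieces $T_1,\dots,T_n$ of which $T_1,\dots,T_h$ have aligned roots}\label{alg:step}
\begin{algorithmic}
\State choose $j\in\{1,\dots,h\}$ uniformly at random
\For{$i\in\{1,\dots,n\}\setminus\{j\}$}
  \State find the value of $T_i$ \Comment{$w_i$}
\EndFor
\State $o\gets$ the guess for $\Win(T,x)$ given by Lemma~\ref{lem:guess} \Comment{$0$}
\If{$\Win(T,x)\ne o$} \Comment{$2w_j$ if true, $w_j/2$ if false}
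  \State find the value of $T_j$ and set $o\gets\Win(T,x)$ \Comment{$w_j$}
\EndIf
\State \Return $o$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:save}
Suppose that $m$ pieces are marked and that each of them has $w\le w_i\le2w$. Let $W$ be the sum of their bounds $w_i$. Then
$$\Cost(T)\le\sum_iw_i-\frac w4\Big\lfloor\frac m{2^{h+1}}\Big\rfloor\le\sum_iw_i-\eta W+w.$$
\end{lemma}
\begin{proof}
We first show that $m\ge2^h$ implies $\Cost(T)\le\sum_iw_i-w/4$.
By Lemma~\ref{lem:align} we may assume that $T_1,\dots,T_h$ are marked and have aligned roots.
As pieces are disjoint, $T_2,\dots,T_h$ lie in distinct side subtrees of the path to $T_1$.
Number them so that these subtrees join the path at nodes $y_2,\dots,y_h$, from bottom to top.

Fix the values of $T_{h+1},\dots,T_n$, and put $S_i=\{i\}\times O$.
For $j\ge2$ and $i\le j$, let $e_j(i,o)$ be the value that $y_j$ would have if $T_i$ had value $o$ and all of $y_2,\dots,y_j$ that lie above $T_i$ were forced to move towards $T_i$.
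This value does not depend on the other pieces among $T_1,\dots,T_h$.
Order $S_1\cup\dots\cup S_j$ by the preference of the owner of $y_j$ over the values of $e_j$, breaking ties in a fixed way. The order $<_1$ is arbitrary.
This defines a centipede.

Let $s_i=(i,\Win(T_i,x))$.
By induction on $j$, the two children of $y_j$ have the values $e_j(z_{j-1})$ and $e_j(s_j)$, and $y_j$ has the value $e_j(z_j)$.
So the result $z_h$ determines $\Win(T,x)$, and the guess in Algorithm~\ref{alg:step} is wrong with probability at most $1/18$.

Once the other values are known, the condition $\Win(T,x)\ne o$ is a function of the value of $T_j$.
Lemma~\ref{lem:rules}(e) therefore gives the stated cost of the test.
Compared with $\sum_iw_i$, a right guess saves at least $w/2$, and a wrong guess loses at most $2w_j\le4w$.
On every input the average saving is at least
$$\frac{17}{18}\cdot\frac w2-\frac1{18}\cdot4w=\frac w4 .$$

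The first inequality of the lemma now follows by induction on $m$.
It is trivial for $m<2^{h+1}$.
Otherwise take a minimal subtree that contains at least $2^h$ marked pieces.
It contains fewer than $2^{h+1}$ of them.
Save $w/4$ in this subtree, and then regard it as a single unmarked piece.
The second inequality follows from $m\ge W/(2w)$.
\qed
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $\delta>0$ such that, for every profile and every $\lambda\ge2$, every game tree $T$ with at most $N$ leaves and depth at most $\lambda\log N$ satisfies
$$Q(T)=O\big(N^{1-\delta/\log^2\lambda}\big).$$
The hidden constant is absolute.
\end{theorem}
\begin{proof}
Put $\beta=3\lambda$.
Let $R=2^\rho$ be the least power of two that is at least $\max\{\beta^2,R_0\}$, and put $\varepsilon=\eta/(30\rho^2)$.
Here $R_0$ is an absolute constant, so large that $R\ge R_0$ implies
\begin{equation}\label{eq:R}
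3R^{3/2}2^{-\sqrt R}\le1/2\qquad\text{and}\qquad3R^{-1/2}\le\varepsilon/2 .
\end{equation}
We prove by induction on $n$ that every binary game tree $T$ with $n$ leaves and depth $d$ satisfies
\begin{equation}\label{eq:ind}
\Cost(T)\le2\,n^{1-\varepsilon}\,2^{\varepsilon d/\beta}.
\end{equation}
For $n\le R$ we read all leaves, which suffices as $R^\varepsilon\le2$.

For $n>R$, let the pieces be the maximal subtrees with at most $n/R$ leaves.
Let piece $i$ have $\mu_in$ leaves and its root at depth $d_i\ge1$.
At any depth fewer than $R$ nodes have more than $n/R$ leaves below them, so at most $2R$ pieces have the same $d_i$.
Measure costs in units of the right side of \eqref{eq:ind}.
By induction, piece $i$ costs at most
$$w_i=\mu_i^{1-\varepsilon}\big(2^{-d_i/\beta}\big)^{\varepsilon},$$
and we must solve $T$ at cost $1$. We divide the pieces into three groups.
\begin{enumerate}
\item $w_i>R^{-3}$.

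Since $w_i\le\sqrt{\mu_i}$, these pieces have $w_i\le R^{-1/2}$ and $\mu_i>R^{-6}$. Hence also $w_i\le R^{6\varepsilon}\mu_i$.
Split $(R^{-3},1]$ into $3\rho$ intervals of the form $(w,2w]$, and mark the pieces of an interval with the largest sum of $w_i$.
After the saving of Lemma~\ref{lem:save}, the group contributes at most
$$\Big(1-\frac\eta{3\rho}\Big)R^{6\varepsilon}\sum\mu_i+R^{-1/2}\le(1-\varepsilon)\sum\mu_i+R^{-1/2},$$
with sums over the group.
Here we used $(1-10\varepsilon\rho)2^{6\varepsilon\rho}\le e^{-4\varepsilon\rho}\le1-\varepsilon$.

\item $w_i\le R^{-3}$ and $d_i\le R$.

There are at most $2R^2$ such pieces, and they contribute at most $2/R$.

\item $w_i\le R^{-3}$ and $d_i>R$.

The inequality of weighted means gives $w_i\le(1-\varepsilon)\mu_i+\varepsilon2^{-d_i/\beta}$.
By $\beta\le\sqrt R$ and \eqref{eq:R},
$$\sum2^{-d_i/\beta}\le2R\int_R^\infty2^{-t/\beta}\,dt\le3R\beta\,2^{-R/\beta}\le1/2 .$$
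So the group contributes at most $(1-\varepsilon)\sum\mu_i+\varepsilon/2$.
\end{enumerate}
The total is at most $1-\varepsilon/2+3R^{-1/2}\le1$, which proves \eqref{eq:ind}.

The tree of the theorem is equivalent to a binary tree of depth at most $(\lambda+1)\log N\le\frac\beta2\log N$.
So its cost is at most $2N^{1-\varepsilon/2}$.
Since $\rho=O(\log\lambda)$, Lemma~\ref{lem:rules}(a) completes the proof.
\qed
\end{proof}

\subsection{Quantum Lower Bound}

We use the fact that the parity of $n$ bits needs $\Omega(n)$ quantum queries \cite{bbcmw}.

\begin{theorem}\label{th:depth}
Suppose that a profile has a Condorcet cycle, and let $100\le\lambda\le N$.
Then some game tree with at most $N$ leaves and depth at most $\lambda\log N$ needs $\Omega(N^{1-9/\log\lambda})$ quantum queries.
\end{theorem}
\begin{proof}
Fix an integer $L\ge1$.
We build trees $T_j$ whose value is $a$ or $c$ according as $L^j$ given bits have even or odd parity.
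Each leaf will be constant or depend on one bit, so $Q(T_j)=\Omega(L^j)$.
The tree $T_0$ is a leaf.

The tree $T_{j+1}$ is a path that starts at a constant leaf $a$ and passes upwards through $L$ triples of nodes, each triple owned by $A,B,C$ in this order.
Each triple has its own group of $L^j$ bits.
We want its three side subtrees to have the values $c,a,b$ if the group has even parity, and $b,c,a$ if it has odd parity.
In the first case the triple fixes $a$ and $c$, and in the second it exchanges them by \eqref{eq:condorcet}.

So the three side subtrees must encode (even, odd) by $(c,b)$, $(a,c)$ and $(b,a)$.
Starting from $(a,c)$ and repeating the maps of \eqref{eq:condorcet} cyclically, we reach these pairs after $2$, $0$ and $4$ steps.
Each side subtree is therefore a copy of $T_j$ below that many nodes with constant side leaves.
The numbers of leaves and the depths satisfy
$$N_{j+1}=1+L(3N_j+6)\le10LN_j,\qquad d_{j+1}\le d_j+3L+4\le d_j+7L.$$

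Take $j=\lceil\log N/\log\lambda\rceil\le2\log N/\log\lambda$, so that $\sqrt\lambda\le N^{1/j}\le\lambda$.
Take $L=\lfloor N^{1/j}/10\rfloor\ge N^{1/j}/20$.
Then $N_j\le N$ and $d_j\le7Lj\le\lambda\log N$, while $L^j\ge N/20^j\ge N^{1-9/\log\lambda}$.
\qed
\end{proof}

The construction applies to cyclic games with $k\ge3$.
Inserting forced moves restores the order of turns and multiplies the depth by at most $k$.

\begin{corollary}
Let $d(N)$ be any function.
There is an $\varepsilon>0$ such that all game trees with at most $N$ leaves and depth at most $d(N)$, over all profiles, can be solved with $O(N^{1-\varepsilon})$ quantum queries if and only if $d(N)=O(\log N)$.
\end{corollary}

\section{Games of Arbitrary Depth}\label{sec:deep}

In this section the profile is fixed, and constants may depend on it.
By Theorem~\ref{th:classical}, the classical worst case is $\Theta(N)$ for every profile.

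\subsection{Quantum Lower Bound}

\begin{theorem}\label{th:swap}
If the profile has a swap, then some game trees with at most $N$ leaves need $\Omega(N)$ quantum queries.
\end{theorem}
\begin{proof}
Let $t_{l_p,o_p}\circ\dots\circ t_{l_1,o_1}$ exchange $a$ and $b$.
Take a path that starts at a leaf $a$ and passes through $\lfloor(N-1)/p\rfloor$ blocks of nodes owned by $l_1,\dots,l_p$, each node with a side leaf.
Assign one bit to each block.
If the bit is $1$, the side leaves are $o_1,\dots,o_p$.
If it is $0$, they are the worst outcomes of the respective players, and the block acts as the identity.
The value of the root gives the parity of the bits.
\qed
\end{proof}

\subsection{Quantum Algorithm}

A finite monoid is \emph{aperiodic} if each element $t$ satisfies $t^n=t^{n+1}$ for some $n$.
The product of $L$ queried elements of a fixed aperiodic monoid can be computed with $\tilde O(\sqrt L)$ quantum queries \cite{ags}.

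\begin{lemma}\label{lem:aperiodic}
If the profile has no swap, then $M$ is aperiodic.
\end{lemma}
\begin{proof}
Otherwise some $t\in M$ has a cycle of length $n\ge2$ on $O$.
Take any player $l$, and let $a$ be the best outcome of $l$ on this cycle.
Put $b=t(a)$ and $b'=t^{n-1}(a)$.
Replacing $t$ by $t^{n-1}$ exchanges $b$ and $b'$, so we may assume $b\le_lb'<_la$.
Then $t\circ t_{l,b'}$ sends $a$ to $b$ and sends $b$ to $t(b')=a$. It is a swap.
\qed
\end{proof}

\begin{theorem}\label{th:noswap}
If the profile has no swap, then there is an $\varepsilon>0$ such that every game tree with $N$ leaves can be solved with $O(N^{1-\varepsilon})$ quantum queries.
\end{theorem}
\begin{proof}
A \emph{context} of size $n$ is a binary game tree with $n$ ordinary leaves and one further leaf, the \emph{hole}.
Its value is the map from the outcome at the hole to the value of the root.
This map belongs to $M$ and depends on the ordinary leaves.
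It suffices to show that it can be found at cost $Kn^{1-\varepsilon}$, because a binary game tree is a context together with one leaf.

Suppose that each of $L$ functions has cost at most $w$.
Consider $|O|$ products of $L$ elements of $M$, where each factor is determined by one of these functions.
All the products can be found at cost $\kappa(L)w$, where $\kappa(L)=\tilde O(\sqrt L)$.
To see this, turn the schemes into bounded-error algorithms by Lemma~\ref{lem:rules}(a), and reduce their error by $O(\log L)$ repetitions.
Use them to answer the queries of the algorithm of \cite{ags}, which applies by Lemma~\ref{lem:aperiodic}, and convert the result back into a scheme.

Fix $L$ with $24\kappa(L)\le L-1$.
Put $r=2^{L+3}$ and $K=24r^2$, and choose $\varepsilon>0$ with $(3r)^\varepsilon\le1+1/(24r)$.
We use induction on $n$. For $n<2r$ we read all leaves.

For $n\ge2r$, select every $\lceil n/r\rceil$-th ordinary leaf from left to right.
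Let $Z$ consist of these at most $r$ leaves, the hole, and the lowest common ancestors of pairs of them.
Then $|Z|\le2r+1\le3r$.
From each $v\in Z$, go upwards as far as possible without meeting another node of $Z$.
The node reached is the root of a context with hole $v$, which we call the \emph{part} above $v$.
The parts partition the unselected ordinary leaves, of which there are at least $n/2$.
The ordinary leaves of a part form at most two intervals without selected leaves, so each part has size $n_i\le2n/r$.

The parts of size less than $n/(12r)$ contain at most $n/4$ leaves together.
So at least $r/8=2^L$ parts have size at least $n/(12r)$.
By Lemma~\ref{lem:align}, choose $L$ of these whose holes $v_1,\dots,v_L$ are aligned.
Read the selected leaves and find the values of all parts that were not chosen.

Now fix an outcome at the hole of the whole context.
The value of $v_1$ is then known.
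The value of the root is obtained from it by applying the maps of the parts along the path, alternating with the maps $t_{l,o}$ at the nodes of $Z$ on the path, where $o$ is the value of the side subtree.
By alignment, each of these maps depends on at most one chosen part, and each chosen part affects only one map.
After absorbing the known maps into their neighbours, we have a product of $L$ factors as above.
Hence the value of the whole context can be found at the further cost
$$\kappa(L)K\Big(\frac{2n}r\Big)^{1-\varepsilon}\le(L-1)K\Big(\frac n{12r}\Big)^{1-\varepsilon}.$$
Each of the $L$ chosen parts has $n_i\ge n/(12r)$. By this and concavity, the total cost is at most
$$r+K\sum_in_i^{1-\varepsilon}-K\Big(\frac n{12r}\Big)^{1-\varepsilon}
\le r+Kn^{1-\varepsilon}\Big((3r)^\varepsilon-\frac1{12r}\Big)\le Kn^{1-\varepsilon},$$
where the sum is over all parts.
\qed
\end{proof}

\section{Cyclic Games on Complete Binary Trees}\label{sec:cyclic}

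Fix $k\ge3$, and let $T$ be the cyclic $k$-player game on the complete binary tree with $N=2^d$ leaves.
Hidden constants may depend on $k$.

\subsection{Classical Query Complexity}

\begin{theorem}
Solving $T$ needs $\Omega(N^{1-1/k})$ randomized queries.
\end{theorem}
\begin{proof}
Use only the outcomes $b$ and $c$ of \eqref{eq:abc}. Every player except $C$ prefers $b$.
Descend from the root, following one child at the nodes of $C$ and both children elsewhere.
Put $c$ on the at least $2^{d-\lceil d/k\rceil}$ leaves reached, and $b$ on the rest.
The root has value $c$, and changing any one of the leaves reached to $b$ changes this value.
The number of such leaves bounds the randomized complexity from below, up to a constant factor.
\qed
\end{proof}

\subsection{Quantum Algorithm}

For cyclic games with $k\ge5$, the next bound is much stronger than Theorem~\ref{th:main}.

\begin{theorem}\label{th:cyc-upper}
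$Q(T)=O(N^{1/2+(\log k)/k})$.
\end{theorem}
\begin{proof}
Encode an input by the bits ``$x_i=o$''.
Let Alice hold an input with a prescribed root value, and Bob an input with any other root value.
By \cite{kw}, a deterministic protocol with $S$ transcripts that finds a literal true for Alice and false for Bob gives an AND-OR formula of size $S$ that tests for this root value.
Such a formula can be evaluated with $O(\sqrt S)$ queries \cite{rei}, and there are only $k$ root values to test.

Let $w(v)$ be the payoff of the player whose turn it is at $v$.
As in \cite{kksk}, $w(v)$ is the maximum of $(w(u)-1)\bmod k$ over the children $u$ of $v$.
Bob first announces his payoff at the root.
The protocol then runs in phases, each starting at a node where the two payoffs $w>w'$ are known to both parties.

The party with payoff $w$, the leader, announces $t=k-w$ consecutive optimal moves, stopping early at a leaf.
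After $i\ge1$ of these moves the leader's payoff is $(w+i)\bmod k$.
The other party's payoff lies in $[1,w'+i]$, by induction, because $w'+i\le k-1$.
So the two payoffs always differ.
At a leaf both parties know the leader's outcome, and this gives the required literal.
If no leaf is reached, the phase ends with the leader's payoff equal to $0$.
The other party announces its payoff and becomes the leader.

From the second phase on we have $w'=0$.
After such a phase of length $t$, the new leader's payoff is at most $t$, so the next phase has length at least $k-t$ unless it reaches a leaf.
Hence at most $2d/k+3$ payoffs are announced.
They and the final leaf determine the transcript, so $S\le Nk^{2d/k+3}$.
\qed
\end{proof}

\subsection{Quantum Lower Bound}

We use the composition theorem of H{\o}yer, Lee and \v Spalek \cite{hls}.
Let $g,f_1,\dots,f_n$ be Boolean functions, with the $f_i$ on disjoint sets of bits.
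Let $\Gamma$ be a real matrix with rows indexed by inputs from $g^{-1}(1)$ and columns by inputs from $g^{-1}(0)$.
Obtain $\Gamma_i$ by setting to zero the entries whose row and column agree in bit $i$.
If $\|\Gamma_i\|\le\Adv(f_i)$ for all $i$, then $\Adv(g(f_1,\dots,f_n))\ge\|\Gamma\|$.
In particular, the squared adversary bound of an AND or an OR is at least the sum of the squared bounds of its arguments.

\begin{lemma}\label{lem:mux}
Let $f_1,f_2,f_3$ be Boolean functions on disjoint sets of bits, with adversary bounds at least $\gamma,\gamma,2\gamma$. Then
$\Adv\big((\neg f_1\wedge f_2)\vee(f_1\wedge f_3)\big)\ge\frac52\gamma$.
\end{lemma}
\begin{proof}
Take the rows $010,101,111$, the columns $001,110,100$, and $\Gamma=\gamma G$, where
$$G=\begin{pmatrix}1&1&0\\1&1&\sqrt3\\0&\sqrt3&-1\end{pmatrix}.$$
The matrix $G_1$ keeps the two off-diagonal ones, $G_2$ keeps the diagonal, and $G_3$ keeps the diagonal and the entries $\sqrt3$.
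Their norms are $1$, $1$ and $2$.
The characteristic polynomial $z^3-z^2-5z+3$ of $G$ equals $-1/8$ at $z=5/2$, so $\|G\|>5/2$.
\qed
\end{proof}

\begin{theorem}\label{th:cyc-lower}
$Q(T)=\Omega(N^{1/2+1/(1100k)})$.
\end{theorem}
\begin{proof}
We use only the outcomes $a,b,c$ of \eqref{eq:abc}.
Number the levels upwards so that level $n$ belongs to player $1-n$ and the leaves lie at a level in $(-k,0]$.
Levels congruent to $2$ modulo $k$ belong to $C$, and levels congruent to $3$ belong to $B$.
All other levels order $a,b,c$ as $A$ does.

A \emph{restriction} of a subtree confines each leaf to at most two outcomes, so predicates of its value become Boolean functions.
The \emph{strength} of such a predicate is its squared adversary bound divided by the number of leaves of the subtree.
For two outcomes $y,z$, let $\alpha_n(y,z)$ be the largest strength of ``the value is $y$'' over the restrictions of a level-$n$ subtree whose value always lies in $\{y,z\}$.
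It is symmetric in $y,z$ and equals $1$ at the leaves.
It does not decrease with $n$, since a node with two such children computes an AND or an OR.
Moreover, if the owner of level $n+1$ has the order $y>z>z'$, then
\begin{equation}\label{eq:convert}
\alpha_{n+1}(y,z)\ge\tfrac12\big(\alpha_n(y,z)+\alpha_n(y,z')\big).
\end{equation}
Indeed, children with values in $\{y,z\}$ and $\{y,z'\}$ give a value in $\{y,z\}$, which is $y$ exactly when one of the children has value $y$.

Let $n\ge0$ be divisible by $k$, and let all three pairs have $\alpha_n\ge\alpha$.
We show that all three have $\alpha_{n+3k}\ge\frac{257}{256}\alpha$.
Let a level-$n$ subtree have $m$ leaves.
Consider a path through the levels $n+1,n+2,n+3$, and give the subtrees attached to it restrictions of the largest strength, as follows.
\begin{itemize}
\item The two children of the level-$(n+1)$ node have values in $\{a,c\}$ and $\{b,c\}$.
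Let $f_1$ say that the first is $a$, and let $f_2$ say that the second is $c$.
\item The side subtree of the level-$(n+2)$ node has values in $\{b,c\}$. Let $f_0$ say that its value is $c$.
\item The side subtree of the level-$(n+3)$ node has values in $\{a,c\}$. Let $f_3$ say that its value is $c$.
\end{itemize}
The first node has value $a$ if $f_1$ holds, and the value of its second child otherwise.
The second node has value $c$ if $f_0$ holds, and the value of the first node otherwise.
The third node keeps the value of the second, except that it turns $a$ into $c$ if $f_3$ holds.
So the third node has value $c$ exactly when
$$f_0\vee(\neg f_1\wedge f_2)\vee(f_1\wedge f_3).$$
The squared adversary bounds of $f_0,f_1,f_2,f_3$ are at least $2\alpha m,\alpha m,\alpha m,4\alpha m$.
By Lemma~\ref{lem:mux}, the displayed predicate has strength at least $(2+\frac{25}4)\alpha/8=\frac{33}{32}\alpha$.

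At the levels $n+4,\dots,n+k+1$, a node has value $c$ exactly when both children do.
Using two copies of the construction at each level preserves the strength.
At level $n+k+2$, which belongs to $C$, combine it with a sibling of strength at least $\alpha$ and values in $\{a,c\}$.
The value then lies in $\{a,c\}$, and it is $c$ exactly when one of the children has value $c$.
So $\alpha_{n+k+2}(a,c)\ge\frac{65}{64}\alpha$.
Two applications of \eqref{eq:convert} give
$$\alpha_{n+k+4}(a,b)\ge\tfrac{129}{128}\alpha,\qquad\alpha_{n+2k+3}(b,c)\ge\tfrac{257}{256}\alpha .$$
Since $2k+3\le3k$, the claim follows.

Thus a restriction of $T$ has squared adversary bound $\Omega\big(N(257/256)^{d/(3k)}\big)$.
It remains to note that $\frac16\log\frac{257}{256}>\frac1{1100}$.
\qed
\end{proof}

\section{Conclusion}

The square-root query bound for two-player zero-sum game trees does not extend to general preferences, but a polynomial advantage over the classical worst case remains in two settings.
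Over all profiles, it exists exactly for logarithmic depth.
Over all trees, it exists exactly for the profiles without a swap.

Several quantitative questions are left open.
The worst-case exponent for complete binary trees lies strictly between $1/2$ and $1$, and our bounds say little more about it.
For depth $\lambda\log N$, the saving in the exponent lies between $\Omega(1/\log^2\lambda)$ and $O(1/\log\lambda)$.
We also have not studied the time complexity of the algorithms in Theorems~\ref{th:main} and~\ref{th:noswap}.

\end{document}
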